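\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\cyl}{cyl}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\down}{down}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Triply Exponential Worst Case of Closure Finite\\ Cylindrical Algebraic Decompositions\\ in Fixed Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article shows that asking the cells of a cylindrical algebraic decomposition (CAD) to fit together can cost a third exponential. A CAD is closure finite if the closure of each cell is a union of cells. For even $n\ge6$ we give formulae in $n$ variables, built from $O(n)$ polynomials of degree at most two, for which every closure finite truth table invariant CAD in the given coordinates has at least $2^{2^{2^{n/2-2}}}$ cells. We then design a projection operator which builds such a CAD for any input with $s$ polynomials of degree $d$, using $(sd)^{2^{O(n2^{n/2})}}$ cells. The third exponent is therefore $n/2+O(\log n)$. We also determine this exponent, to within $O(\log n)$, when the formulae define sets of dimension at most $k$, for $6\le k\le n$. Finally we prove that there is always a unique coarsest closure finite truth table invariant CAD, and that it can be computed.
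\end{abstract}

\section{Introduction}

Bradford, Davenport, England, McCallum and Wilson \cite{BDEMW13} observed that a cylindrical algebraic decomposition (CAD) usually needs to respect only the truth values of some formulae, and not the sign of every polynomial in them. Their truth table invariant CADs (TTICADs) can be far smaller than sign-invariant ones. The applications they mention, motion planning and the analysis of branch cuts, are topological, and there one also wants to know how the cells fit together. The basic requirement is the \emph{frontier condition}, or \emph{closure finiteness}: the closure of a cell should be a union of cells.

This condition can be met at the usual doubly exponential cost after a generic linear change of coordinates. Such a change destroys sparsity, and is not allowed when the variables have different roles, as in quantifier elimination. In the given coordinates the obstacle is nullification, where a polynomial vanishes on a whole fibre. The same phenomenon makes the algorithm of \cite{BDEMW13} fail.

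The key contribution of this paper is to determine what closure finiteness costs in the given coordinates. The worst case is triply exponential in the number of variables. The lower bound concerns the decomposition itself, so it applies to every algorithm. We match its third exponent with a new algorithm, and we find how far that exponent falls when equations in the formulae reduce the dimension of their solution sets.

\subsection{Background on CAD}

We fix variables $x_1\prec\dots\prec x_n$ and write $\pi_j$ for projection onto the first $j$ coordinates. A \emph{QFF} is a Boolean combination of sign conditions on integer polynomials, and its \emph{solution set} is the subset of $\R^n$ where it is true. Degrees are total degrees and logarithms have base two.

\begin{definition}
A \emph{stack} over a connected semi-algebraic set $c\subseteq\R^j$ is the partition of $c\times\R$ given by finitely many (possibly no) continuous semi-algebraic functions $\xi_1<\dots<\xi_q$ on $c$. Its cells are the graphs, called \emph{sections}, and the bands between, above and below them, called \emph{sectors}. A \emph{CAD} $\D=\D_n$ of $\R^n$ is the last of a sequence of partitions $\D_j$ of $\R^j$, $0\le j\le n$, where $\D_{j+1}$ consists of one stack over each cell of $\D_j$.
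\end{definition}

The $\xi_i$ need not be roots of any prescribed polynomials. The following directions of earlier work are the most relevant to us.
\begin{enumerate}
\item Collins \cite{Collins75} builds a sign-invariant CAD for $s$ polynomials of degree $d$ with $(sd)^{2^{O(n)}}$ cells. Doubly exponential size is unavoidable \cite{DH88,BD07}.
\item An \emph{equational constraint} is an equation implied by a formula. Such constraints allow smaller projection and lifting sets \cite{McCallum99,BDEMW13,BDEMW16,EBD20}. This work does not aim at closure finiteness.
\item Schwartz and Sharir \cite{SS83} obtain closure finite CADs after a change of coordinates; see also \cite[Chapter 5]{BPR}. The topology of CADs in given coordinates is studied in \cite{Lazard10,BGV15,DLS20,Michel26}, with constructions for $n=3$ and for sets of dimension at most two.
\item Baker \cite{Baker} achieves closure finiteness in the given coordinates for all $n$, by a recursion on the lexicographic order of cell types, with a bound of the form $(sd)^{2^{O(n2^n)}}$. This is the closest work to ours, although our proofs do not depend on it. We know of no earlier lower bound beyond the doubly exponential ones which hold for all CADs.
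\item Brown \cite{Brown98} simplifies truth invariant CADs by merging cells. Michel, Mathonet and Z\'ena\"idi \cite{MMZ24,MMZ26} show that a coarsest truth invariant CAD need not exist once $n\ge3$.
\end{enumerate}

\subsection{Closure Finite TTICAD}

\begin{definition}
Let $\Phi$ be a finite list of QFFs. A CAD is a \emph{TTICAD} for $\Phi$ if the solution set of each formula in $\Phi$ is a union of cells \cite{BDEMW13}. It is \emph{closure finite} if the closure of each cell is a union of cells \cite{DLS20}.
\end{definition}

Our bounds are expressed through
\[
B(n,k):=\sum_{i=0}^{k}\binom ni ,\qquad\text{so that } B(n,n)=2^n .
\]
All implied constants are absolute.

\begin{theorem}\label{thm:lower}
Let $r\ge1$, $0\le\kappa\le r$ and $n=2r+4$. There is a list $\Phi_{r,\kappa}$ of at most $3n$ QFFs in $n$ variables, involving at most $4n$ polynomials of degree at most two, with the following properties. Each formula has an explicit equational constraint and a compact solution set of dimension at most $2\kappa+6$. Every closure finite TTICAD for $\Phi_{r,\kappa}$ in the given coordinates has at least
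\[
2^{2^{B(r,\kappa)}}
\]
cells. For $\kappa=r$ this number is $2^{2^{2^{n/2-2}}}$.
\end{theorem}

For example, ten variables suffice to force $2^{256}$ cells, and twenty suffice to force $2^{2^{256}}$.

\begin{theorem}\label{thm:upper}
Let $\Phi$ be a list of QFFs in $n$ variables, involving at most $s$ polynomials of degree at most $d$, where $s,d\ge2$. Suppose each solution set has dimension at most $k$, where $0\le k\le n$. Then Algorithm \ref{alg} builds a closure finite TTICAD for $\Phi$ in the given coordinates with at most
\[
(sd)^{2^{O\left(n^2\sqrt{B(n,k)}\right)}}
\]
cells. For every $k$ the number of cells is also at most $(sd)^{2^{O(n2^{n/2})}}$.
\end{theorem}

One may always take $k=n$, and no well-orientedness condition is needed. To compare the theorems, consider all lists in $n$ variables which involve at most $4n$ polynomials of degree at most two and have solution sets of dimension at most $k$. Let $M(n,k)$ be the least number such that each of these lists has a closure finite TTICAD with at most $M(n,k)$ cells.

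\begin{corollary}\label{cor:sharp}
Uniformly for $6\le k\le n$ we have
\[
\log\log\log M(n,k)=\tfrac12\log B(n,k)+O(\log n).
\]
In particular $\log\log\log M(n,n)=n/2+O(\log n)$.
\end{corollary}

These bounds measure a canonical object. In contrast to the examples of \cite{MMZ24}, closure finiteness leaves just one best decomposition.

\begin{theorem}\label{thm:coarsest}
Every list $\Phi$ of QFFs has a closure finite TTICAD which is refined by every other closure finite TTICAD for $\Phi$ in the same coordinates. It can be computed from $\Phi$.
\end{theorem}

\subsection{Worked Example}\label{sec:example}

The mechanism behind Theorem \ref{thm:lower} is visible in four variables $u\prec v\prec x\prec z$. Consider
\[
\phi_1:=(v-uz=0\land u>0),\qquad \phi_2:=(2z-1=0\land x=0).
\]
In any TTICAD the set where both are true is a union of cells. So is the cylinder over its projection to the $(u,v)$-plane, which is the ray $v=u/2$, $u>0$. Intersecting this cylinder with the solution set of $\phi_1$ gives a further union of cells,
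\[
Y=\{u>0,\ v=u/2,\ z=1/2\}.
\]
If the CAD is closure finite then the line
\[
\overline Y\setminus Y=\{u=v=0,\ z=1/2\}
\]
is also a union of cells. An ordinary TTICAD has no need of this line, since both formulae are false when $u=0$ and $x\ne0$.

The value $z=1/2$ was at first marked only where $x=0$. It has been written into the slope of a ray and read back for every $x$. Other values would use other rays, but all the rays end at the origin. So over $u=v=0$ the values are available together, and the later variables can be used afresh to combine them. The price is that the pair $(u,v)$ has been set to zero. We will treat $r$ such pairs as the digits of a binary counter, and square the number of values at each of its $2^r$ states.

\section{The Lower Bound}\label{sec:lower}

For a CAD $\D$ let $\U(\D)$ be the Boolean algebra of unions of cells. For $X\subseteq\R^n$ put $\cyl_j(X):=\pi_j(X)\times\R^{n-j}$.

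\begin{lemma}\label{lem:ops}
The algebra $\U(\D)$ is closed under each $\cyl_j$. If $\D$ is closure finite then $\U(\D)$ is closed under taking closures, and each $\D_j$ is closure finite.
\end{lemma}

\begin{proof}
A cell projects onto a cell $c\in\D_j$, and $c\times\R^{n-j}$ is a union of cells. Closure commutes with finite unions. Finally, $\overline c$ is the projection of the closure of $c\times\R^{n-j}$.
\end{proof}

\subsection{The Formulae}

We use the $n=2r+4$ variables
\[
u_1\prec v_1\prec\dots\prec u_r\prec v_r\prec z_0\prec z_1\prec z_2\prec z_3 .
\]
Put $I=[0,1]$. Let $\omega$ be a QFF stating that every variable lies in $I$ and that at most $\kappa+1$ of the pairs $(u_i,v_i)$ differ from $(0,0)$. The second condition is a Boolean combination of the equations $u_i=0$ and $v_i=0$, and is omitted when $\kappa=r$.

\begin{definition}
The list $\Phi_{r,\kappa}$ consists of the formulae $f=0\land\omega$, where $f$ is one of
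\begin{align*}
&u_i,\quad v_i,\quad v_i-u_iz_t &&(1\le i\le r,\ 0\le t\le3),\\
&z_t,\quad 2z_t-1 &&(1\le t\le 3),\\
&z_0-z_1-z_2z_3 .
\end{align*}
We write $[f]$ for the solution set of $f=0\land\omega$.
\end{definition}

There are $3n-5$ formulae and $4n-4$ polynomials. The solution set of $\omega$ is a union of faces of $I^n$ of dimension at most $2(\kappa+1)+4$. Hence only the cell count in Theorem \ref{thm:lower} remains to be proved.

The \emph{weight} $\wt(\sigma)$ of a word $\sigma$ over $\{0,1\}$ is its number of ones. A \emph{state} is a word of length $r$ and weight at most $\kappa$. For a state $\sigma$ let $R_\sigma\subseteq\R^{2r}$ be the product whose $i$th factor is $I^2$ if $\sigma_i=1$ and $\{(0,0)\}$ if $\sigma_i=0$. For $b\in I$ and $1\le t\le3$ put
\[
W_\sigma^t(b):=R_\sigma\times\{z\in I^4\mid z_t=b\}.
\]

\subsection{Running the Counter}

Throughout this subsection $\U$ is a Boolean algebra of subsets of $\R^n$ which contains every solution set $[f]$. We assume that $\overline Y\in\U$ whenever $Y\in\U$ lies inside one of these solution sets.

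\begin{definition}
A number $b\in I$ is \emph{stored at} the state $\sigma$ if $W^t_\sigma(b)\in\U$ for $t=1,2,3$. A pair of states $(\sigma,\sigma')$ is a \emph{step} if there are $i\le j\le r$ such that
\begin{itemize}
\item $\sigma_i=1$, $\sigma'_i=0$, and the states agree in all other positions up to $j$;
\item $\U$ is closed under $\cyl_{2j}$.
\end{itemize}
\end{definition}

The letters after position $j$ are unrestricted. This is what lets the later digits of the counter be reset.

\begin{lemma}\label{lem:transfer}
Let $(\sigma,\sigma')$ be a step, and suppose $R_\sigma\times\{z^*\}\in\U$ for some $z^*\in I^4$. Then $z_0^*$ is stored at $\sigma'$.
\end{lemma}

\begin{proof}
Take $i,j$ as in the definition. Put $b=z_0^*$ and $\Lambda=\{(u,bu)\mid 0<u\le1\}\subseteq I^2$. For a state $\tau$ let $R_\tau^\Lambda$ be $R_\tau$ with its $i$th factor replaced by $\Lambda$. Then $\U$ contains
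\[
Y_1:=\bigl((R_\sigma\times\{z^*\})\cap[v_i-u_iz_0]\bigr)\setminus[u_i]=R_\sigma^\Lambda\times\{z^*\}.
\]
Fix $t\in\{1,2,3\}$. Then $\U$ also contains
\[
Y_2:=\cyl_{2j}(Y_1)\cap[v_i-u_iz_t]\cap\bigcap_{a>j,\ \sigma'_a=0}\bigl([u_a]\cap[v_a]\bigr).
\]
We claim that
\[
Y_2=R_{\sigma'}^\Lambda\times\{z\in I^4\mid z_t=b\}.
\]
The first $j$ factors of $R_\sigma^\Lambda$ and $R_{\sigma'}^\Lambda$ agree. When $(u_i,v_i)\in\Lambda$ the equation $v_i=u_iz_t$ is equivalent to $z_t=b$. This gives the inclusion from left to right. It gives the reverse inclusion too, because a point on the right has at most $\wt(\sigma')+1\le\kappa+1$ non-zero pairs and so satisfies $\omega$.

Every factor of $Y_2$ other than $\Lambda$ is closed, and $\overline\Lambda\setminus\Lambda=\{(0,0)\}$. Therefore $W^t_{\sigma'}(b)=\overline{Y_2}\setminus Y_2\in\U$.
\end{proof}

\begin{lemma}\label{lem:counter}
Let $\sigma^{(1)},\dots,\sigma^{(T)}$ be states in which every consecutive pair is a step. Then $\U$ has $2^{2^T}$ pairwise disjoint non-empty members.
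\end{lemma}

\begin{proof}
Put $K_a=2^{2^{a-1}}$. We show by induction that all the numbers $h/K_a$, with $h$ an integer and $0\le h<K_a$, are stored at $\sigma^{(a)}$. For $a=1$ these numbers are $0$ and $1/2$. The required sets are the intersections of $[z_t]$ or $[2z_t-1]$ with all $[u_i]$ and $[v_i]$ for which $\sigma^{(1)}_i=0$.

Assume the statement for $\sigma=\sigma^{(a)}$ and $K=K_a$. For integers $0\le h,h'<K$ the algebra $\U$ contains
\begin{equation}\label{eq:square}
W_\sigma^1(h/K)\cap W_\sigma^2(h'/K)\cap W_\sigma^3(1/K)\cap[z_0-z_1-z_2z_3].
\end{equation}
This set has the form $R_\sigma\times\{z^*\}$ with $z_0^*=(hK+h')/K^2\in I$. The numerator runs through $0,\dots,K^2-1$, and $K^2=K_{a+1}$. If $a<T$ then Lemma \ref{lem:transfer} completes the induction step. If $a=T$ then the sets \eqref{eq:square} are $K_T^2=2^{2^T}$ disjoint non-empty members of $\U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
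Let $\D$ be a closure finite TTICAD for $\Phi_{r,\kappa}$. By Lemma \ref{lem:ops} we may take $\U=\U(\D)$. List all $B(r,\kappa)$ states in decreasing lexicographic order. Each consecutive pair is a step, with $i=j$ the first position where they differ. Each of the sets given by Lemma \ref{lem:counter} contains a cell.
\end{proof}

\begin{remark}
The proof needs the frontier condition only for cells on which some formula is true. The bound applies in particular to the strong CADs of \cite{Lazard10} and to all well-bordered CADs, since these are closure finite \cite[Corollary 2.14]{DLS20}. As in \cite{DH88}, a single small relation is used exponentially often. Here each use squares the number of marked values, where in \cite{DH88} it multiplies a degree by a constant.
\end{remark}

\begin{remark}
Take $\kappa=2<r$, and split each formula according to which three pairs may be non-zero. This gives polynomially many conjunctions, each with at least $n-10$ independent linear equational constraints. A TTICAD for the new list is one for the old list. So closure finiteness needs $2^{2^{\Omega(n^2)}}$ cells even here, which for large $n$ exceeds the size of Collins' full sign-invariant CAD.
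\end{remark}

\subsection{Reformulating the Problem}

A CAD problem can often be made easier by merging formulae, reordering variables, or changing coordinates within quantifier blocks. None of these restores the bound $2^{2^{O(n)}}$ in general.

\begin{corollary}
Let $r\ge1$ and $n=2r+4$.
\begin{enumerate}
\item There is a single QFF in $n+1$ variables, with $O(n)$ polynomials of degree at most two and compact solution set, for which every closure finite truth invariant CAD has at least $2^{2^{2^r}}$ cells.
\item There is a list of $O(n^4)$ QFFs in $n$ variables, of degree at most two, for which every closure finite TTICAD in every variable ordering has at least $2^{2^{2^r}}$ cells.
\item Let $r=h\ell$. Let $g$ be a homeomorphism of $\R^n$ such that, for $j=2h,4h,\dots,2\ell h$, we have $\pi_jg(x)=\pi_jg(x')$ if and only if $\pi_jx=\pi_jx'$. If the image under $g$ of each solution set of $\Phi_{r,r}$ is a union of cells of a closure finite CAD, then that CAD has at least $2^{2^{(h+1)^\ell}}$ cells.
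\end{enumerate}
\end{corollary}

\begin{proof}
For the first part let $S_1,S_2,\dots$ be the solution sets of $\Phi_{r,r}$ and take $S=\bigcup_iS_i\times\{i\}$. Cells are connected, so if $S$ is a union of cells then so is each $S_i\times\{i\}$. By Lemma \ref{lem:ops} the induced CAD of $\R^n$ is then a closure finite TTICAD for $\Phi_{r,r}$.

For the second part take all formulae obtained from $\Phi_{r,r}$ by permuting the variables. There are $O(n^4)$ of them, because $\omega$ is symmetric and each $f$ involves at most four variables.

For the third part let $\U$ consist of the preimages under $g$ of the unions of cells. It is closed under closure, and under $\cyl_j$ for the stated $j$. List in decreasing lexicographic order the $(h+1)^\ell$ words made of $\ell$ blocks of the form $1^a0^{h-a}$. In the first block where two consecutive words differ, $a$ falls by one. Hence they form a step, and Lemma \ref{lem:counter} applies.
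\end{proof}

The third part covers all block triangular linear changes of coordinates. With $\ell=2$ there are only three blocks of variables, and the bound is already $2^{2^{n^2/16}}$.

\section{Projection Operators}

\subsection{Collins' Operator and Generic Fibres}

For a finite set $A$ of polynomials let $\|A\|$ be the maximum of $2$, the cardinality of $A$ and the degrees of its members. We use Collins' operator, which is valid in the presence of nullification.

\begin{theorem}[\cite{Collins75}; see also {\cite[Chapters 5 and 11]{BPR}}]\label{thm:collins}
There is a computable operator taking a finite set $A\subset\Z[x_1,\dots,x_{j+1}]$ to a finite set $\Proj(A)\subset\Z[x_1,\dots,x_j]$, with $\Proj(\emptyset)=\emptyset$ and $\|\Proj(A)\|\le\|A\|^{O(1)}$, such that the following holds. If $\Proj(A)$ is sign-invariant on a connected semi-algebraic set $c\subseteq\R^j$, then there is a stack over $c$ on whose cells $A$ is sign-invariant.
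\end{theorem}

For $A\subset\Z[x_1,\dots,x_N]$ and $j\le N$ let $\Proj_j(A)$ be the result of projecting $N-j$ times. Induction on $N-j$ gives the usual consequence.

\begin{corollary}\label{cor:qe}
Suppose $\Proj_j(A)$ is sign-invariant on a connected semi-algebraic set $c\subseteq\R^j$. Let $\psi$ be a Boolean combination of sign conditions on $A$. Then every formula $Q_{j+1}x_{j+1}\cdots Q_Nx_N\,\psi$, with $Q_i\in\{\exists,\forall\}$, has constant truth value on $c$.
\end{corollary}

We need three further standard facts.
\begin{itemize}
\item Thom's lemma \cite[Proposition 2.5.4]{BCR}: if a finite set of univariate polynomials is closed under differentiation, then each assignment of signs to it defines a connected (possibly empty) subset of $\R$.
\item A non-empty semi-algebraic set $Y$ has $\dim(\overline Y\setminus Y)<\dim Y$ \cite[Proposition 2.8.13]{BCR}.
\item Hardt's theorem \cite[Theorem 9.3.2]{BCR}: if $V\subseteq\R^a$ and $Y\subseteq V\times\R^b$ are semi-algebraic, then $V$ has a finite semi-algebraic partition into sets $V_i$ such that a homeomorphism of $V_i\times\R^b$, commuting with projection to $V_i$, carries $Y\cap(V_i\times\R^b)$ onto a product $V_i\times Y_i$.
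\end{itemize}

\begin{lemma}\label{lem:generic}
Let $V\subseteq\R^a$ be non-empty and semi-algebraic, and let $Y\subseteq V\times\R^b$ be semi-algebraic. For all $p\in V$ outside a semi-algebraic set of dimension less than $\dim V$, the fibre of $\overline Y$ over $p$ is the closure of the fibre of $Y$ over $p$.
\end{lemma}

\begin{proof}
Take the partition from Hardt's theorem and exclude the sets $\overline{V_i}\setminus V_i$. For any remaining $p$, the part containing $p$ is a neighbourhood of $p$ in $V$. Over that part $Y$ is a product, for which the statement is clear.
\end{proof}

\subsection{A Projection Operator for Closure Finite TTICAD}

The \emph{type} of a cell $c\in\D_m$ is the word of length $m$ whose $j$th letter is $1$ if $\pi_jc$ is a sector and $0$ if it is a section. Its weight is $\dim c$. We write $w_{\le j}$ and $w_{<j}$ for the prefixes of a word $w$ of lengths $j$ and $j-1$. To \emph{raise} a zero in a word is to change it to a one.

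We will lift over all cells of type $w$ with one set of polynomials $P_w$. Organising the work by types follows \cite{Baker}. If each type had to take account of all lexicographically larger ones, the degrees could grow $2^n$ times in succession. Our saving comes from showing that far fewer dependencies are needed.

Fix $n$, the list $\Phi$, its set of polynomials $F$ and the dimension bound $k$.

\begin{definition}\label{def:dep}
A word is \emph{active} if it has length less than $n$ and weight at most $k$. For active words we write $w'\to w$ if one of the following holds.
\begin{enumerate}
\item[(A)] The word $w'$ begins with $w1$.
\item[(B)] The word $w'$ begins with a word obtained from $w$ by raising one zero.
\item[(C)] The word $w'1$ begins with a word obtained from a prefix of $w$ by raising two zeros.
\end{enumerate}
\end{definition}

Only in case (C) is the remainder of $w$ unrestricted, and this case costs two letters. It corresponds to the two variables used for each digit in Section \ref{sec:lower}.

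\begin{lemma}\label{lem:chain}
The relation $\to$ has no cycles. The greatest number $L$ of words in a chain $w^{(1)}\to\dots\to w^{(L)}$ satisfies both $L=O(2^{n/2})$ and $L=O\bigl(n\sqrt{B(n,k)}\bigr)$.
\end{lemma}

\begin{proof}
Let $0<\mu\le1$ and $\lambda=\sqrt{1+\mu^2}$, so that $(\lambda-\mu)(\lambda+\mu)=1$. For a word $u$ with ones in positions $p_1<\dots<p_a$ define
\[
\Psi(u):=\sum_{i=1}^a\mu^i\lambda^{-p_i}.
\]
Then $0\le\Psi(u)<\mu/(\lambda-\mu)<3\mu$. We claim that $w'\to w$ implies
\begin{equation}\label{eq:drop}
\Psi(w'1)-\Psi(w1)\ge\delta:=\mu^{k+2}\lambda^{-n}.
\end{equation}
Note that raising zeros can only move the $i$th one of a word to the left, which does not decrease its term in $\Psi$.

In case (A), the word $w'1$ is $w1$ followed by a word containing a one. The first such one is number $\wt(w)+2$ and has position at most $n$, so it contributes at least $\delta$.

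In case (B), let $w$ have length $m$ and let $u$ be the word with the raised zero. Then $\Psi(u)\ge\Psi(w)+\mu^{\wt(w)+1}\lambda^{-m}\ge\Psi(w1)$. The word $w'1$ has a further one after $u$, which again contributes at least $\delta$.

In case (C), let the prefix $u$ of $w$ have length $j$ and weight $a$. After two zeros are raised, the ones numbered $a+1$ and $a+2$ have positions at most $j-1$ and $j$. Hence
\[
\Psi(w'1)\ge\Psi(u)+\mu^{a+1}\lambda^{-j}(\lambda+\mu).
\]
If $w1$ has $t$ ones after $u$ then
\[
\Psi(w1)\le\Psi(u)+\sum_{i=1}^t\mu^{a+i}\lambda^{-j-i}
=\Psi(u)+\mu^{a+1}\lambda^{-j}(\lambda+\mu)\bigl(1-(\mu/\lambda)^t\bigr).
\]
The difference is at least $\mu^{a+t+1}\lambda^{-j-t}$. This is at least $\delta$, since $a+t\le k+1$ and $j+t\le n$.

So \eqref{eq:drop} holds. It follows that there are no cycles and that
\[
L\le1+3\mu/\delta=1+3\sqrt{(1+\mu^2)^n/\mu^{2(k+1)}}.
\]
Taking $\mu=1$ gives the first bound. If $k+1>n/2$ then $B(n,k)\ge2^{n-1}$, so the second bound follows as well. Otherwise take $\mu^2=(k+1)/(n-k-1)$. The largest term in the binomial expansion of $(1+\mu^2)^n$ is then that of index $k+1$. Thus the expression under the root is at most $(n+1)\binom n{k+1}\le(n+1)^2B(n,k)$.
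\end{proof}

Introduce new variables, ordered $x_1\prec\dots\prec x_n\prec\varepsilon\prec y_1\prec\dots\prec y_n$. For a set $P$ of polynomials in the $x_j$ let $P(y)$ be its copy in the $y_j$.

\begin{definition}\label{def:proj}
For an inactive word $w$ put $P_w=A_w=\emptyset$. For an active word $w$ of length $m$ put
\[
T_w:=F\cup\{\varepsilon,\ \varepsilon-|y-x|^2\}\cup\{y_j-x_j\mid1\le j\le n\}\cup\bigcup_{w'\to w}\bigl(P_{w'}\cup P_{w'}(y)\bigr).
\]
The \emph{lifting set} $P_w\subset\Z[x_1,\dots,x_{m+1}]$ is the closure under $\partial/\partial x_{m+1}$ of
\[
\Proj_{m+1}(T_w)\cup\Proj(A_{w1}),
\]
and the \emph{projection set} is $A_w:=P_w\cup\Proj(A_{w0})$.
\end{definition}

The set $A_{w1}$ is built from the $P_{w'}$ with $w'$ active and of the form $w10\cdots0$. These words satisfy $w'\to w$ by (A). Hence $P_w$ depends only on $F$ and on the $P_{w'}$ with $w'\to w$, and the recursion is well founded by Lemma \ref{lem:chain}.

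\begin{remark}
The polynomials in $\Proj(A_{w0})$ are projected further but are not added to the lifting set, because their signs matter only on sections. This device is used in \cite{BDEMW13} at the last level, for polynomials other than the equational constraints. We need it at every level. Without it $P_w$ would depend on $P_{w0}$, a dependency which Lemma \ref{lem:chain} does not allow.
\end{remark}

\subsection{Worked Example}

Return to the example of Section \ref{sec:example}, with $n=k=4$. Apart from finitely many points, the ray $v=u/2$ consists of sections over cells of type $1$, so it comes from $P_1$. Likewise the line $u=v=0$, $z=1/2$ comes from $P_{001}$. The line was forced by the ray, and indeed $1\to001$ by (C), since $11$ is obtained from the prefix $00$ by raising two zeros.

On the other hand we do not have $1\to011$. Near a general point of the line $u=0$ in the $(u,v)$-plane there are no sections from the side $u>0$. So closures above that point can be described without knowing $P_1$. The proof of Theorem \ref{thm:correct} makes this argument in general.

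\section{The Construction}

\subsection{Algorithm Description and Proof}

Algorithm \ref{alg} computes the sets of Definition \ref{def:proj} and then makes a single lifting pass. As usual, each stack is found by isolating real roots over a sample point.

\begin{algorithm}[ht]
\caption{Closure finite TTICAD}\label{alg}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{A list $\Phi$ of QFFs in $x_1,\dots,x_n$, and an upper bound $k$ on the dimensions of their solution sets.}
\Output{A closure finite TTICAD for $\Phi$.}
\For{each active word $w$, taking $w'$ before $w$ whenever $w'\to w$}{
Compute $T_w$, $A_{w1}$ and $P_w$\;}
$\D_0\leftarrow\{\R^0\}$\;
\For{$m=0,\dots,n-1$}{
\For{each cell $c\in\D_m$, of type $w$ say}{
Add to $\D_{m+1}$ the stack over $c$ given by the real roots of those members of $P_w$ which do not vanish identically on $c\times\R$\;}}
\Return $\D_n$\;
\end{algorithm}

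For a cell $C\in\D_n$ of type $\gamma$, let $\chi_j^C(x_1,\dots,x_j)$ be the conjunction which records the signs of the members of $P_{\gamma_{<j}}$ on $\pi_jC$. An empty conjunction is true.

\begin{lemma}\label{lem:stacks}
The algorithm builds a CAD, and $P_w$ is sign-invariant on every cell in the stack over a cell of type $w$. Moreover, if $\pi_{j-1}x\in\pi_{j-1}C$, then $\chi_j^C(x)$ holds if and only if $\pi_jx\in\pi_jC$.
\end{lemma}

\begin{proof}
We show by induction that $\Proj(A_w)$ is sign-invariant on each cell $c$ of type $w$. This is trivial for $c=\R^0$. Assume it for $c$. Theorem \ref{thm:collins} gives a stack over $c$ on whose cells $A_w$ is sign-invariant. A member of $A_w$ which vanishes on a sector vanishes on all of $c\times\R$. The zeros of any other member form a union of sections.

Since $P_w\subseteq A_w$, the algorithm keeps some of these sections, and so it does build a stack. On each section kept, $A_w\supseteq P_w\cup\Proj(A_{w0})$ is sign-invariant. Each new sector is connected, and each member of $P_w$ vanishes either everywhere or nowhere on it. So $P_w\supseteq\Proj(A_{w1})$ is sign-invariant there. This completes the induction.

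For the last statement, consider the line over a point of $\pi_{j-1}C$. On this line $\chi_j^C$ defines a union of fibres of cells, which is connected by Thom's lemma. A section and a neighbouring sector have different sign vectors, so the union is the fibre of $\pi_jC$ alone.
\end{proof}

If $c\in\D_m$ has dimension greater than $k$ then its type and all extensions of its type are inactive. In that case $c\times\R^{n-m}$ is a single cell.

\begin{theorem}\label{thm:correct}
Algorithm \ref{alg} returns a closure finite TTICAD for $\Phi$.
\end{theorem}

\begin{proof}
\emph{Truth table invariance.} Let $C$ be a cell of type $\gamma$ and let $\phi\in\Phi$. Let $j$ be the least level with $\dim\pi_jC>k$, or let $j=n$ if there is none. Then $\gamma_{<j}$ is active. By Lemma \ref{lem:stacks} and Corollary \ref{cor:qe}, applied to $T_{\gamma_{<j}}\supseteq F$, the formula $\exists x_{j+1}\cdots\exists x_n\,\phi$ has constant truth value on $\pi_jC$. If $j=n$ we are done. Otherwise $\dim\pi_jC>k$, so this value is false, and $\phi$ is false throughout $C$.

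\medskip
\emph{Closure finiteness.} Suppose for a contradiction that $C$ and $E$ are cells such that $X:=E\cap\overline C$ is neither empty nor all of $E$. Then $C\ne E$. Let $\gamma$ be the type of $C$, and let $l$ be the least level with $\pi_lC\ne\pi_lE$.

\medskip
\emph{Step 1: finding a level at which $E$ should have been cut.} We define non-empty proper subsets $X_j\subset\pi_jE$ downwards, starting from $X_n=X$. Given $X_{j+1}$, let $X^\exists$ be the set of points of $\pi_jE$ whose fibre in $\pi_{j+1}E$ meets $X_{j+1}$. Let $X^\forall$ be the set of those whose fibre is contained in $X_{j+1}$. Then $X^\exists\neq\emptyset$ and $X^\forall\ne\pi_jE$. If $X^\exists\ne\pi_jE$ put $X_j=X^\exists$. Otherwise, if $X^\forall\ne\emptyset$ put $X_j=X^\forall$. Otherwise stop, and put $m=j$. The process does stop, since $\R^0$ has no non-empty proper subset.

Put $e=\pi_mE$ and let $w$ be its type. We have shown that
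\begin{equation}\label{eq:split}
\text{every fibre of $\pi_{m+1}E$ over $e$ meets both $X_{m+1}$ and its complement.}
\end{equation}
In particular $\pi_{m+1}E$ is a sector. Each $X_j$ is contained in $\pi_jX$, so $\pi_mX=e$. Hence $\pi_jE\subseteq\overline{\pi_jC}$ for $j\le m$. For $j\ge l$ the cells $\pi_jE$ and $\pi_jC$ are disjoint, and therefore
\begin{equation}\label{eq:dim}
\dim\pi_jE<\dim\pi_jC\qquad(l\le j\le m).
\end{equation}

The word $w$ is active. For suppose $\dim e>k$, so that $E=e\times\R^{n-m}$. If $l>m$ this gives $C=E$. If $l\le m$ then $\dim\pi_mC>k$ by \eqref{eq:dim}, so $C=\pi_mC\times\R^{n-m}$ and $E\subseteq\overline C$. Both are impossible.

\medskip
\emph{Step 2: describing $\overline C$ by means of $T_w$.} We claim that there are a point $p\in e$ and a conjunction $\theta(x,y)$ of sign conditions on $T_w$ such that, for all $x\in E$ with $\pi_mx=p$,
\begin{equation}\label{eq:claim}
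x\in\overline C\iff x\in\overline{\{y\mid\theta(x,y)\}}.
\end{equation}
The condition $\chi_j^C(y)$ may be used in $\theta$ whenever $\gamma_{<j}\to w$. It may also be used when $\gamma_{<j}$ is inactive, as it is then empty. So for each $\chi_j^C$ that we use, it is enough to check one of (A), (B) and (C) for the word $\gamma_{<j}$.

\smallskip
\emph{Case 1: $l>m$.} The sector $\pi_{m+1}E$ is open in $e\times\R$ and meets the closure of $\pi_{m+1}C\subseteq e\times\R$. So these two cells coincide, and $\gamma$ begins with $w1$. Put
\[
\theta(x,y):=\bigwedge_{j\le m}y_j=x_j\ \land\bigwedge_{j\ge m+2}\chi_j^C(y).
\]
This is permitted by (A). By Lemma \ref{lem:generic} choose $p\in e$ so that the fibre of $\overline C$ over $p$ is the closure of $C^p:=C\cap\pi_m^{-1}(p)$. Let $x\in E$ lie over $p$, and let $J$ be the open interval which is the fibre of $\pi_{m+1}E$ over $p$. By Lemma \ref{lem:stacks} the sets $C^p$ and $\{y\mid\theta(x,y)\}$ agree on the open set where $y_{m+1}\in J$. This open set contains $x$, so \eqref{eq:claim} follows.

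\smallskip
\emph{Case 2: $l\le m$.} The cells $\pi_lE$ and $\pi_lC$ lie in one stack. By \eqref{eq:dim} the first is a section and the second a sector, so $w_l=0$ and $\gamma_l=1$. Assume the sector is above the section, the other case being symmetric.

Let $q\in\{l,\dots,m\}$ be greatest such that $\gamma_j=w_j$ for all $l<j\le q$. Thus $\gamma_{\le q}$ is $w_{\le q}$ with letter $l$ raised. If $q<m$, then \eqref{eq:dim} at level $q+1$ forces $\gamma_{q+1}=1$ and $w_{q+1}=0$. Put
\[
G':=\{j\mid l<j\le q,\ w_j=1\},\qquad G:=\{1,\dots,l-1\}\cup G',
\]
and
\[
\theta(x,y):=\bigwedge_{j\in G}y_j=x_j\ \land\ y_l>x_l\ \land\bigwedge_{j>l,\ j\notin G}\chi_j^C(y).
\]
Each $\chi_j^C$ appearing here is permitted:
\begin{itemize}
\item If $j\le q$ then $w_j=0$, and $\gamma_{<j}1$ is $w_{\le j}$ with letters $l$ and $j$ raised. So (C) holds.
\item If $j>q$ and $q<m$ then $\gamma_{<j}1$ begins with $\gamma_{\le q}1$, which is $w_{\le q+1}$ with letters $l$ and $q+1$ raised. So (C) holds.
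\item If $j>q=m$ then $\gamma_{<j}$ begins with $w$ with letter $l$ raised. So (B) holds.
\end{itemize}

We now choose $p$. Let $\rho$ be the projection onto the coordinates in $G$. It maps both $C$ and $e$ into $V:=\pi_{l-1}C\times\R^{G'}$, which has dimension $\wt(w_{\le q})$. A point of $\pi_qE$ is determined by its coordinates in $G$, since $E$ is a section at all other levels up to $q$. So $\dim\rho(e)=\dim\pi_qE=\dim V$. By Lemma \ref{lem:generic} there is therefore a point $p\in e$ such that the fibre of $\overline C$ over $\rho(p)$ is the closure of
\[
C^p:=\{y\in C\mid y_j=p_j\text{ for all }j\in G\}.
\]

Since $\pi_mX=e$, some point over $p$ lies in $\overline C$, and hence in $\overline{C^p}$. The $l$th coordinates of the points of $C^p$ thus form a semi-algebraic subset of $(p_l,\infty)$ with $p_l$ in its closure. This subset contains an interval $(p_l,p_l+\eta)$ with $\eta>0$.

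Let $x\in E$ lie over $p$. Every $y\in C^p$ satisfies $\theta(x,y)$. Conversely, suppose $\theta(x,y)$ holds and $y_l<p_l+\eta$. Choose $y^*\in C^p$ with $y_l^*=y_l$, so that $\pi_ly=\pi_ly^*$. We show by induction that $y_j=y_j^*$ for $l<j\le q$. If $j\in G$ then both equal $p_j$. If $j\notin G$ then both $y$ and $y^*$ satisfy $\chi_j^C$, and they lie over the same point of $\pi_{j-1}C$. As $\pi_jC$ is a section, Lemma \ref{lem:stacks} gives $y_j=y_j^*$.

Hence $\pi_qy\in\pi_qC$. The conditions $\chi_j^C(y)$ for $j>q$ now give $y\in C$, and so $y\in C^p$. Thus $C^p$ and $\{y\mid\theta(x,y)\}$ agree on the open half-space $y_l<p_l+\eta$. This half-space contains $x$, so \eqref{eq:claim} follows.

\medskip
\emph{Step 3: the contradiction.} The right-hand side of \eqref{eq:claim} is expressed by
\[
\psi_n(x):=\forall\varepsilon\,\exists y_1\cdots\exists y_n\,\bigl(\varepsilon\le0\lor(|y-x|^2<\varepsilon\land\theta(x,y))\bigr).
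\]
For $j=n-1,\dots,m+1$ define $\psi_j$ to be
\[
\exists x_{j+1}\,(\chi^E_{j+1}\land\psi_{j+1})\qquad\text{or}\qquad\forall x_{j+1}\,(\neg\chi^E_{j+1}\lor\psi_{j+1}),
\]
according to whether $X_j$ was taken to be $X^\exists$ or $X^\forall$ in Step 1. By \eqref{eq:claim} and Lemma \ref{lem:stacks}, a point of $\pi_jE$ over $p$ satisfies $\psi_j$ if and only if it lies in $X_j$. So by \eqref{eq:split} the formula $\psi_{m+1}$ takes both truth values on $\pi_{m+1}E$.

The conditions $\chi^E_{j+1}$ used here come from words beginning with $w1$, so by (A) their polynomials lie in $T_w$. Hence $\psi_{m+1}$ has a prenex form with all its polynomials in $T_w$ and with quantifiers in the order $x_{m+2},\dots,x_n,\varepsilon,y_1,\dots,y_n$. But $\Proj_{m+1}(T_w)\subseteq P_w$ is sign-invariant on $\pi_{m+1}E$. By Corollary \ref{cor:qe} the truth value of $\psi_{m+1}$ is constant there, a contradiction.
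\end{proof}

\subsection{The Number of Cells}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Theorem \ref{thm:correct} it remains to count the cells. The \emph{depth} of an active word is the greatest number of words in a chain ending at it. Let $N_a$ be the maximum of $sd$ and of $\|P_w\|$ over words of depth at most $a$, so that $N_0=sd$.

Let $w$ have depth $a+1$. There are fewer than $2^n$ active words, so $\|T_w\|\le N_a^{O(n)}$. The set $A_{w1}$ arises from sets $P_{w'}$ of depth at most $a$ by at most $n$ rounds of projection and union. The set $P_w$ arises from $T_w$ and $A_{w1}$ by at most $2n$ projections, a union, and closure under differentiation. Each of these operations increases $\|\cdot\|$ at most polynomially. Hence $N_{a+1}\le N_a^{2^{O(n)}}$, and so $N_L\le(sd)^{2^{O(nL)}}$.

Each stack has at most $2N_L^2+1$ cells, so the CAD has at most $(2N_L^2+1)^n\le(sd)^{2^{O(nL)}}$ cells. Lemma \ref{lem:chain} now gives both bounds.
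\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
The upper bound is Theorem \ref{thm:upper} with $s=4n$ and $d=2$. For the lower bound use $\Phi_{r,\kappa}$ with $r=\lfloor(n-4)/2\rfloor$ and $\kappa=\lfloor(k-6)/2\rfloor$. If $n$ is odd, add a last variable, conjoin $x_n=0$ to each formula, and pass to the induced CAD of $\R^{n-1}$ using Lemma \ref{lem:ops}. Theorem \ref{thm:lower} gives $\log\log M(n,k)\ge B(r,\kappa)$.

Counting words shows that $B(a,b+1)\le(a+1)B(a,b)$ and $B(a+1,b)\le2B(a,b)$. Since $k\le2\kappa+7$ and $n\le2r+5$, we obtain $B(n,k)\le32(n+1)^7B(2r,2\kappa)$. Further,
\[
B(2r,2\kappa)=\sum_{a+b\le2\kappa}\binom ra\binom rb\le(n+1)^2B(r,\kappa)^2 ,
\]
because by log-concavity each term is at most $\binom r{\lfloor(a+b)/2\rfloor}\binom r{\lceil(a+b)/2\rceil}$. Therefore $\log B(r,\kappa)\ge\frac12\log B(n,k)-O(\log n)$.
\end{proof}

\subsection{The Coarsest Closure Finite TTICAD}

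The lower bound exhibited sets which every closure finite TTICAD is forced to respect. We now show that the forced sets by themselves determine a CAD.

\begin{proof}[Proof of Theorem \ref{thm:coarsest}]
For $X\subseteq\R^n$ and $1\le j\le n$ put
\[
\up_j(X):=\{x\mid\text{there is }y\in X\text{ with }\pi_{j-1}y=\pi_{j-1}x\text{ and }y_j<x_j\},
\]
and define $\down_j(X)$ with the inequality reversed. Let $\U$ be the smallest Boolean algebra of subsets of $\R^n$ which contains the solution sets of $\Phi$ and is closed under closure and under all $\cyl_j$, $\up_j$ and $\down_j$.

If $\D$ is any closure finite TTICAD for $\Phi$ then $\U(\D)$ has all these properties, so $\U\subseteq\U(\D)$. Such a $\D$ exists by Theorem \ref{thm:upper}, so $\U$ is finite. The operations are first order definable and equality of definable sets is decidable. We can therefore compute $\U$ by applying the operations until no new set appears. It remains to show that the atoms of $\U$ form a CAD, since this CAD is then closure finite, truth table invariant, and refined by every such $\D$.

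Let $\U_j$ be the algebra of sets $Y\subseteq\R^j$ with $Y\times\R^{n-j}\in\U$. It is closed under closure, $\up_j$ and $\down_j$, and its members project to members of $\U_{j-1}$. Assume that the atoms of $\U_{j-1}$ form a CAD, and let $c$ be one of them. Then $c\times\R$ is a union of atoms of $\U_j$, each of which projects onto $c$. We show that they form a stack.

Fix $p\in c$ and start with $Z=c\times\R$. The atoms are semi-algebraic, so some atom $Y\subseteq Z$ contains a non-empty initial segment of the fibre of $Z$ over $p$. Then $Y\setminus\up_j(Z\setminus Y)$ is a non-empty member of $\U_j$, and so equals $Y$. Thus $Y$ is an initial segment of $Z$ in every fibre. Replace $Z$ by $Z\setminus Y$ and repeat. We find that the atoms meet every fibre in non-empty intervals, always in the same order.

For each atom $Y$ the set $Y\setminus\up_j(Y)$ of least points of fibres is either empty or all of $Y$. The same holds for greatest points. So the fibres of $Y$ are all points or all open intervals. The atoms over $c$ are therefore the graphs of semi-algebraic functions $\xi_1<\dots<\xi_q$ on $c$ and the bands which these bound.

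Finally we prove that each $\xi_i$ is continuous. A semi-algebraic function on a cell has a point of continuity, so let $p$ be one for $\xi_i$. Let $H\in\U_j$ be the part of $c\times\R$ on or below the graph of $\xi_i$. The set $(\overline H\setminus H)\cap(c\times\R)$ belongs to $\U_j$ and misses the fibre over $p$. Every atom over $c$ meets that fibre, so this set is empty. Hence $H$ is closed in $c\times\R$, which means that $\xi_i$ is upper semicontinuous. By symmetry it is lower semicontinuous, and so it is continuous.
\end{proof}

\section{Conclusions}

We have shown that closure finite CADs in fixed coordinates have triply exponential size in the worst case, even for quadratic input and even when only truth values must be respected. For the inputs of Corollary \ref{cor:sharp} the third exponent is $n/2$ in general, and $\frac12\log B(n,k)$ for solution sets of dimension at most $k$, each to within $O(\log n)$. The factor of one half has the same source in both bounds: two dimensions must be given up before the later variables can be used again.

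Equations which lower the dimension therefore help a great deal. For fixed $k$, and $s,d$ polynomial in $n$, the size is doubly exponential in a polynomial in $n$. However, dimension ten is already enough to exceed Collins' bound for large $n$. In all cases there is a single coarsest answer, which depends only on the solution sets and the coordinates, and not on how the formulae are written.

\subsection{Future Work}

Algorithm \ref{alg} is designed to establish a bound. We have not implemented it, and we expect its projection sets to be much larger than most inputs require. Several questions remain.
\begin{itemize}
\item Our bounds place $\log\log M(n,n)$ between constant multiples of $2^{n/2}$ and $n2^{n/2}$. Which is correct?
\item Can the decomposition of Theorem \ref{thm:coarsest} be computed in time close to the size of its own description?
\item Can Collins' operator in Definition \ref{def:proj} be replaced by a smaller one, such as Lazard's?
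\item Is there a weaker condition on adjacency which suffices for computing homology from a CAD in the given coordinates, and which can always be met with $(sd)^{2^{O(n)}}$ cells?
\end{itemize}

\end{document}
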